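# Approximate and Smoothed Controller Synthesis for Timeline-based Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timeline-based games model planning against a nondeterministic environment. Deciding their winner is 2EXPTIME-complete, and the known synthesis procedure yields controllers of doubly exponential size. We ask how much of this cost comes from reading the time bounds of the rules exactly. Consider a discrete-time game of size $n$ in which each triggered rule has at most $k$ disjuncts that may look beyond the end of the trigger. In time $2^{O(n(n+2^k)/\varepsilon)}$, we either establish that no controller exists, or build one that wins once every bound is moved in its favor by a fraction $\varepsilon$. The size of such controllers is necessarily exponential in $1/\varepsilon$ and doubly exponential in $k$. For $k=O(\log n)$, we derive an exact algorithm that takes singly exponential time with high probability when the bounds are independently perturbed by a fixed percentage. For pure-past games ($k=0$), the exact problem remains 2EXPTIME-complete, while the approximate one is EXPTIME-complete for fixed $\varepsilon\le 1/2$.

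## 1. Introduction

In *timeline-based planning*, a system is described by state variables that evolve in parallel and by *synchronization rules* that constrain when they may hold their values. The approach comes from space operations [18], where many requirements are quantitative: an instrument must cool down for some minutes, or data must be sent within some hours.

*Timeline-based games* [13] add an adversarial environment. Deciding whether the controller wins is 2EXPTIME-complete. Acampora, Geatti, Gigante, Montanari, and Picotti [1] gave a synthesis procedure based on a deterministic automaton of doubly exponential size. That automaton follows the plan in full detail over a window whose length is the sum of the upper bounds in the rules, and these bounds are written in binary.

A bound of six hours is rarely meant to the millisecond. It is therefore natural to ask what synthesis costs if every bound may be missed by, say, one percent. Choosing a coarser time unit does not answer the question. A single rule may combine a deadline of hours with a distance of one time unit, or require two events to coincide, and the environment can act at every time unit.

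This paper answers the question. Let $n$ be the size of the game. Let its *branching* $k$ be the largest number of disjuncts of a triggered rule that are not confined to the past of the trigger's end. Time is discrete throughout.

1. **Approximate synthesis** (Theorem 5.2). In time $2^{O(n(n+2^k)/\varepsilon)}$, one can either establish that the environment wins, or build a controller for the game in which system rules are relaxed, and domain rules tightened, by a fraction $\varepsilon$. For $k=O(\log n)$ and polynomial $1/\varepsilon$, this is singly exponential, however large the constants are. Qualitative atoms and the duration functions of the variables are respected exactly.

2. **Exact synthesis for most bounds** (Theorems 5.4 and 5.5). An exact algorithm runs in time $2^{O(n(n+2^k)\kappa)}$, where $\kappa$ measures how sensitive the winner is to the bounds. If the bounds are independently perturbed by a fixed percentage, then $\kappa=O(n/\delta)$ with probability at least $1-\delta$.

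3. **Lower bounds** (Theorems 6.1 and 6.2). Approximate controllers may need $2^{\Omega(2^{k/2}/\varepsilon)}$ states. Moreover, it was suggested in [1] that games whose rules only look at the past might be EXPTIME-complete. We show that they are 2EXPTIME-complete, and that the suggestion holds for their approximate version, for fixed $\varepsilon\le1/2$.

The construction rounds each constraint on a time grid of its own, with a mesh proportional to its constant. Satisfying a disjunct then amounts to the absence of certain paths in a graph laid out along the time axis. Only $O(n/\varepsilon)$ edges of this graph pass over any instant, so an automaton can follow it with little memory.

Section 2 reviews related work, and Section 3 fixes the definitions. Section 4 constructs the automaton, and Section 5 uses it for synthesis. Section 6 states the lower bounds, and Section 7 lists open questions. The longer proofs are in the appendix.

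## 2. Related work

The formal study of timelines builds on the framework of Cialdea Mayer et al. [7]. Over discrete time, plan existence is EXPSPACE-complete [12], and PSPACE-complete for qualitative rules [9]. The complexity of games was settled in [13], and synthesis was addressed in [1]. Singly exponential deterministic automata are known for *eager* rules [2, 10], which are qualitative, disjunction-free, and subject to a further syntactic condition. It is also shown in [10] that unrestricted disjunction rules out such automata. Our construction allows arbitrary quantitative atoms. It leaves qualitative atoms unchanged, so it is exact on eager rules.

Giving up precision is a classical way to lower the complexity of real-time logics [3]. Bozzelli et al. [5] apply it to dense-time timelines, and Krishna et al. [16] to TPTL. These works restrict the intervals that a specification may use, whereas we allow all intervals and approximate their meaning. Furia and Rossi [11] approximate metric formulas from both sides using one sampling period. Summaries whose resolution decreases with age are familiar from streaming algorithms [8]. We know of no earlier approximation scheme for timeline-based games.

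Several ingredients are borrowed. Encoding an integer by the propositions "$T\le q$" is the order encoding of constraint programming [21]. Summarizing a prefix by reachability between its boundary points goes back to Shepherdson [19]. Our conditions on token endpoints restate the $I$-match conditions of [1]. The ordering of triggers used in Theorem 4.7 is a counterpart of the pointwise-minimum argument in [1, Section 4.4]; constraints with this closure property were studied by Jeavons and Cooper [15]. Our proofs do not depend on the automaton of [1].

Smoothed analysis is due to Spielman and Teng [20], and we use a discrete form of the bounded-density model of Beier and Vöcking [4]. Loff and Skomra [17] combine a condition number with random perturbations to analyze mean-payoff games. Section 5.2 follows the same general plan.

## 3. Preliminaries

We follow [1], but use one letter per time unit, so that waiting is represented by empty moves. Transition and duration functions determine which moves are legal.

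### 3.1. Timeline-based planning

**Definition 3.1 (State variable).** A *state variable* $x$ has a finite domain $V_x$. Each value $v\in V_x$ has a nonempty set $T_x(v)$ of possible successors, a minimum duration of at least $1$, a possibly infinite maximum duration, and a tag that declares it *controllable* or *uncontrollable*.

A *token* is an interval during which a variable $x$ holds a value $v$. It is delimited by the *actions* $\mathrm{start}(x,v)$ and $\mathrm{end}(x,v)$.

**Definition 3.2 (Plan).** A *plan* is a word $w=A_0\cdots A_H$, where $A_q$ is the set of actions at time $q$. For each variable, it describes a sequence of tokens that respects successors and durations. The first token starts at time $0$, and each later one starts when its predecessor ends. In a *partial* plan, the last token of each variable is *open*: it has not ended, and it has not yet reached its maximum duration. In a *closed* plan, all last tokens end at time $H$. The empty word is a partial plan, with $H=-1$.

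Tokens that have ended are *complete*. A *synchronization rule* has the form
$$a_0[x_0=v_0]\to\mathcal E_1\vee\dots\vee\mathcal E_r\qquad\text{or}\qquad\top\to\mathcal E_1\vee\dots\vee\mathcal E_r,$$
and is called *triggered* or *triggerless*, respectively. Each *statement* $\mathcal E_i$ has the form $\exists a_1[x_1=v_1]\dots a_j[x_j=v_j].\,\mathcal C$.

The *terms* of a statement are $\mathrm{start}(a)$ and $\mathrm{end}(a)$ for its token names $a$. These include $a_0$ in a triggered rule, and we assume there is at least one name. For a name $a[x=v]$, the *actions* of its two terms are $\mathrm{start}(x,v)$ and $\mathrm{end}(x,v)$. The clause $\mathcal C$ is a conjunction of *atoms* $T\le_{l,u}T'$ between terms, with *bounds* $l\in\mathbb N$ and $u\in\mathbb N\cup\{\infty\}$. An atom stands for the *constraints* $T-T'\le -l$ and, if $u$ is finite, $T'-T\le u$. We allow $l>u$, which makes the atom unsatisfiable. We write $\le$ for $\le_{0,\infty}$ and $=$ for $\le_{0,0}$.

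**Definition 3.3 (Semantics of rules).** A *match* of a statement in $w$ assigns to each name $a[x=v]$ a complete token of $x$ with value $v$, so that all constraints hold. A *trigger* is a token of $x_0$ with value $v_0$, complete or not, and we identify it with its start time $t$. A *match for* $t$ is a match that assigns this token to $a_0$. A triggered rule is *satisfied* if, for every trigger, some statement has a match for it. A triggerless rule is satisfied if some statement has a match.

A *planning problem* consists of variables and a set of rules. A *solution* is a closed plan that satisfies the rules.

**Definition 3.4 (Branching).** For a statement of a triggered rule, let $\preceq$ be the least preorder on its terms such that $\mathrm{start}(a)\preceq\mathrm{end}(a)$ for each name, and $T\preceq T'$ for each atom $T\le_{l,u}T'$. The statement is *past* if $T\preceq\mathrm{end}(a_0)$ for all its terms $T$. The *branching* $k$ of a set of rules is the largest number of non-past statements in a triggered rule. The set is *pure-past* if $k=0$.

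Thus past statements and triggerless rules do not count towards $k$. We write $n$ for the size of the input, with all numbers in binary.

### 3.2. Timeline-based games

**Definition 3.5 (Timeline-based game).** A *game* $G=(\mathsf{SV}_C,\mathsf{SV}_E,\mathcal S,\mathcal D)$ consists of the variables of the controller Charlie, the variables of the environment Eve, the *system* rules $\mathcal S$, and the *domain* rules $\mathcal D$. Its branching is that of $\mathcal S\cup\mathcal D$.

The players extend the empty plan forever, one letter at a time. First Charlie chooses which controllable tokens end, and Eve chooses which uncontrollable tokens end. These two moves are skipped at time $0$. Then Charlie, and after him Eve, start the required new tokens on their own variables. The result must be a partial plan. A *strategy* chooses a legal move as a function of all previous moves. A play *reaches* a set of rules if one of the partial plans built along it satisfies all of them.

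**Definition 3.6 (Winning strategy).** A strategy for Eve is *admissible* if the play reaches $\mathcal D$ against every strategy for Charlie. A strategy for Charlie is *winning* if the play reaches $\mathcal S$ against every admissible strategy for Eve. Charlie *wins* $G$ if he has a winning strategy, and Eve wins otherwise.

A *controller* is a Moore machine that implements a strategy for Charlie. It outputs his move in each state, and it changes state on Eve's reply.

### 3.3. Tolerances

A *tolerance* is a number $\varepsilon$ such that $1/\varepsilon$ is a positive integer.

**Definition 3.7 (Relaxing and tightening).** For a set of rules $\mathcal S$, the set $\mathcal S^{+\varepsilon}$ replaces every constraint $T'-T\le c$ by $T'-T\le c+\lfloor\varepsilon|c|\rfloor$. The set $\mathcal S^{-\varepsilon}$ uses $c-\lfloor\varepsilon|c|\rfloor$ instead. The game $G^{+\varepsilon}$ has rules $(\mathcal S^{+\varepsilon},\mathcal D^{-\varepsilon})$, and $G^{-\varepsilon}$ has rules $(\mathcal S^{-\varepsilon},\mathcal D^{+\varepsilon})$. The variables are unchanged.

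As an example, consider the rule
$$a[x=\mathsf{Science}]\to\exists b[x=\mathsf{Comm}].\ \mathrm{end}(a)\le_{1000,1200}\mathrm{start}(b).\tag{1}$$
For $\varepsilon=1/20$, its interval is relaxed to $[950,1260]$ and tightened to $[1050,1140]$.

## 4. A deterministic automaton for rounded rules

Relaxed rules are ordinary rules, so they are no easier to recognize than the original ones. We instead recognize a language that lies between the two.

### 4.1. Rounding the constraints

Let $\lceil q\rceil_g$ be the least multiple of $g$ that is at least $q$.

**Definition 4.1 (Rounding).** The *mesh* of a constraint $T'-T\le c$ is the largest power of two $g$ with $g\le\lfloor\varepsilon|c|\rfloor+1$. Its *outer* and *inner roundings* are the conditions
$$T'\le\lceil T\rceil_g+c',$$
with $c'=c$ and $c'=c-g+1$, respectively. Rounding all constraints of $\mathcal S$ in the same way gives the *rounded* sets $\mathcal S^{\rm out}$ and $\mathcal S^{\rm in}$, interpreted as in Definition 3.3.

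We have $T\le\lceil T\rceil_g\le T+g-1$ and $g-1\le\lfloor\varepsilon|c|\rfloor$. Hence the following implications hold constraint by constraint, and therefore on every plan:
$$\mathcal S^{-\varepsilon}\ \Rightarrow\ \mathcal S^{\rm in}\ \Rightarrow\ \mathcal S\ \Rightarrow\ \mathcal S^{\rm out}\ \Rightarrow\ \mathcal S^{+\varepsilon}.\tag{2}$$
In particular, a rounded atom $T\le_{l,u}T'$ still forces $T\le T'$, since $l-\lfloor\varepsilon l\rfloor\ge0$.

Put $h=3/\varepsilon$. The maximality of $g$ gives $2g>\varepsilon|c|$, so
$$|c'|\le|c|+g\le hg.\tag{3}$$
For the rest of the section, all rules are rounded.

### 4.2. Matching graphs

The following graph records implications between assertions of the form "term $T$ occurs no later than time $q$".

**Definition 4.2 (Matching graph).** Let $\mathcal E$ be a statement and $w=A_0\cdots A_H$ a plan. The *matching graph* of $\mathcal E$ has a vertex $(T,q)$, said to be in *layer* $q$, for each term $T$ and each $q\in\mathbb Z$. Its edges are:

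1. $(T,q)\to(T,q+1)$;
2. $(\mathrm{end}(a),q)\to(\mathrm{start}(a),q-1)$;
3. $(T,q)\to(T',q+c')$, for each condition $T'\le\lceil T\rceil_g+c'$ and each multiple $q$ of $g$;
4. $(T,q)\to(T,q-1)$, if $0\le q\le H$ and the action of $T$ is not in $A_q$;
5. $(\mathrm{start}(a),q-1)\to(\mathrm{end}(a),q)$, if $0\le q\le H$ and the action of $\mathrm{end}(a)$ is in $A_q$;
6. all edges between vertices in negative layers.

The vertices in layers $q\ge H$ are *sources*, and those in negative layers are *targets*. For a trigger $t$, the vertex $s_t=(\mathrm{start}(a_0),t)$ is a further source, and $s_{t-1}$ is a further target. Paths may have length zero.

**Lemma 4.3 (Matches and paths).** *A statement has a match in $w$ (for the trigger $t$, if the rule is triggered) if and only if no path leads from a source to a target.*

Now fix a rule, and consider the disjoint union of the graphs of its statements. Each statement has its own copy of $s_t$. For $-1\le p\le H$, let $\Gamma_p$ be the subgraph induced by the layers $q\le p$. It depends only on $A_0\cdots A_p$.

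**Definition 4.4 (Port).** A *port* at time $p$ is a vertex of layer $p$, or a vertex of $\Gamma_p$ joined to a layer above $p$ by an edge of type 3, in either direction. It is an *entry port* if it is in layer $p$ or is the head of such an edge.

Edges of types 1, 2, 4, and 5 join adjacent layers. Hence an edge that is not in $\Gamma_p$ can touch $\Gamma_p$ only at a port.

We group the ports into *columns*. Each term contributes the column $\{(T,p)\}$, and each constraint contributes the column of ports created by its edges. All ports of a column have the same term. An edge of type 3 crosses between $\Gamma_p$ and the later layers only when $q$ lies in a certain interval of $|c'|$ integers. By (3), a column therefore has at most $h$ ports.

In example (1), both meshes are $32$, and the two constraints contribute at most $32$ and $38$ ports. With a time unit a thousand times finer, they contribute at most $31$ and $37$ under outer rounding.

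We name a port $(T,q)$ by $T$ and $p-q$. Let $g^*$ be the largest mesh in the rule, or $1$ if there is none. All meshes divide $g^*$. Thus the ports and the edges of type 3, taken relative to $p$, depend only on $p\bmod g^*$.

**Definition 4.5 (Summary and record).** The *summary* at time $p$ is $(p\bmod g^*,\rho,B_\bot)$. Here $\rho$ is the reachability relation of $\Gamma_p$ restricted to the ports, and $B_\bot$ is the set of ports that reach a negative layer in $\Gamma_p$.

The *record* of a trigger $t\le p$ is $(F_t,B_t,\Lambda_t)$, where:

- $F_t$ is the set of ports reachable from $s_t$ in $\Gamma_p$;
- $B_t$ is the set of ports that reach $s_{t-1}$ in $\Gamma_p$;
- $\Lambda_t$ is the set of *alive* statements, those whose copy of $s_t$ reaches no target in $\Gamma_p$.

**Lemma 4.6 (Locality).**

*(a) A statement has a match for $t$ in $A_0\cdots A_p$ if and only if it is alive and none of its entry ports is in $B_\bot\cup B_t$. A statement of a triggerless rule has a match if and only if none of its entry ports is in $B_\bot$.*

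*(b) The summary at time $p$ and the letter $A_{p+1}$ determine the summary at time $p+1$ and the record of a trigger starting at $p+1$. Together with $F_t$ and $B_t$ at time $p$, they determine $F_t$ and $B_t$ at time $p+1$, and whether a given alive statement stays alive. All of this is computable in time polynomial in $n/\varepsilon$.*

### 4.3. Building the automaton

For a triggerless rule, the state of the automaton is the summary. Transitions and acceptance are given by Lemma 4.6. The initial state is the summary at time $-1$, in which $\rho$ relates all ports of the same statement and $B_\bot$ contains all ports.

For a triggered rule, a state also contains an optional record $o$ and a set $\Omega$ of records. Initially $o$ is absent and $\Omega$ is empty. Call a record $(F,B,\Lambda)$ *fulfilled* if some statement in $\Lambda$ has no entry port in $B_\bot\cup B$. On a letter $A$, the automaton performs four steps.

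1. It updates the summary and all records by Lemma 4.6(b), deleting from each $\Lambda$ the statements that are no longer alive.
2. It removes the fulfilled records from $\Omega$.
3. If $\mathrm{end}(x_0,v_0)\in A$, it removes $o$. If $o$ was not fulfilled, it deletes the past statements from it and inserts the result into $\Omega$.
4. If $\mathrm{start}(x_0,v_0)\in A$, it sets $o$ to the record of the new trigger.

A state is final if $o$ is absent and $\Omega$ is empty.

For a rounded set $\mathcal S$, let $\mathcal A_{\mathcal S}$ be the product of the automata of its rules with an automaton that checks that the input is a plan. The latter stores the value and age of each open token, with ages capped at the largest finite duration bound of the variable. It has $2^{O(n)}$ states. When it detects an error, the product enters a rejecting sink.

**Theorem 4.7 (Size of the automaton).** *Let $\mathcal S$ be a set of rules of branching $k$, rounded with tolerance $\varepsilon$. The reachable part of $\mathcal A_{\mathcal S}$ has $2^{O(n(n+2^k)/\varepsilon)}$ states and can be built within the same time bound.*

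*Proof.* Consider a rule with $m$ columns, and hence at most $hm$ ports and at most $m$ statements.

Fix an ordered pair of columns. By the edges of type 1, a port of the first column reaches an upward-closed subset of the second. This subset is determined by its size, and the size does not increase as we move up the first column. There are at most $\binom{2h}{h}\le4^h$ such sequences of sizes. So $\rho$ has at most $4^{hm^2}$ values. The components $B_\bot$ and $o$ have $2^{O(hm)}$ values.

It remains to count the sets $\Omega$. In each column, $F_t$ is upward closed and $B_t$ is downward closed. Encode $(F_t,B_t)$ by a vector in $\{0,\dots,h\}^{2m}$ that gives, for each column, the number of ports outside $F_t$ and the number inside $B_t$.

If $t<t'$, edges of type 1 lead from $s_t$ to $s_{t'}$ and from $s_{t-1}$ to $s_{t'-1}$. Hence $F_t\supseteq F_{t'}$ and $B_t\subseteq B_{t'}$. The vectors of all triggers therefore lie on one monotone lattice path from $(0,\dots,0)$ to $(h,\dots,h)$. There are at most $(2m)^{2hm}$ such paths, each with $2hm+1$ points. The set $\Omega$ is determined by a path and, for each of its points, a family of sets of non-past statements. So it has at most
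$$(2m)^{2hm}\cdot2^{2^k(2hm+1)}$$
values.

Altogether, the automaton of the rule has $g^*\cdot2^{O(hm(m+2^k))}$ states reachable on plans. Summed over all rules, both $m$ and $\log g^*$ are $O(n)$, which gives the bound on the states. There are $2^{O(n)}$ letters, and each transition is computed in time polynomial in $2^kn/\varepsilon$. ∎

### 4.4. Soundness and Completeness

**Theorem 4.8 (Soundness and completeness).** *A plan is accepted by $\mathcal A_{\mathcal S}$ if and only if it satisfies the rounded set $\mathcal S$.*

*Proof.* For triggerless rules, this is Lemma 4.6. For a triggered rule, we show the following invariant by induction on the plan $w$. The record $o$ is that of the open trigger, if there is one. The set $\Omega$ consists of the records, with past statements deleted, of the complete triggers that have no match in $w$.

A match in $w$ remains a match in every extension of $w$, so a trigger that has been discarded never has to return. In a match of a past statement, all tokens end no later than the trigger. Hence a complete trigger without a match can acquire one only through a non-past statement.

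By Lemma 4.6(b), steps 1 and 4 compute the correct records. By Lemma 4.6(a) and the previous paragraph, steps 2 and 3 discard exactly the triggers that have a match. Equal records receive equal updates and tests, so storing them once loses nothing. This proves the invariant. An open trigger has no match, so the state is final exactly when the rule is satisfied. ∎

For plan existence, nondeterminism removes the dependence on $k$. The exact problem is EXPSPACE-complete [12].

**Corollary 4.9 (Approximate planning).** *There is an algorithm, using space polynomial in $n/\varepsilon$ for any branching, that accepts a planning problem with rules $\mathcal S$ if it has a solution, and rejects it if $\mathcal S^{+\varepsilon}$ has none.*

*Proof.* By (2), it suffices to decide whether $\mathcal S^{\rm out}$ has a solution. Modify step 3 so that the inserted record keeps at most one statement, chosen nondeterministically. Some run accepts a plan exactly when every trigger has a match. Now $\Omega$ has at most $(2hm+1)(m+1)$ elements, so states have polynomial size. Guess a closed plan letter by letter, and apply Savitch's theorem. ∎

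## 5. Controller synthesis

### 5.1. From the automaton to the arena

Call a strategy for Charlie *sure* if every play that follows it and reaches $\mathcal D$ also reaches $\mathcal S$. A sure strategy is winning.

**Lemma 5.1 (Solving rounded games).** *For a game of branching $k$ whose rules are rounded with tolerance $\varepsilon$, the winner can be computed in time $2^{O(n(n+2^k)/\varepsilon)}$. If Charlie wins, a controller implementing a sure strategy is obtained within the same bound.*

*Proof.* A position of the arena consists of states of $\mathcal A_{\mathcal S}$ and $\mathcal A_{\mathcal D}$, the moves already played towards the next letter, and two flags. The flags record whether the play has reached $\mathcal S$ and whether it has reached $\mathcal D$. Edges are legal moves. By Theorems 4.7 and 4.8, the arena can be built within the stated time.

Call a position *good* if the first flag is set or the second is not. Flags are never reset, so a strategy is sure exactly when all its plays visit good positions infinitely often. This is a Büchi game. Such games are determined, and positional winning strategies are computable in polynomial time [14].

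If Charlie wins the Büchi game, his positional strategy is the required controller. Otherwise, Eve has a strategy all of whose plays reach $\mathcal D$ and never reach $\mathcal S$. This strategy is admissible and defeats every strategy for Charlie. ∎

Let $d$ be one more than the largest finite bound in the rules of $G$. For $\varepsilon=1/d$, all meshes are $1$ and rounding changes nothing. So, in every game, Charlie wins if and only if he has a sure strategy. A sure strategy stays sure when $\mathcal S$ is weakened or $\mathcal D$ is strengthened. We call this property *monotonicity*.

Let $G^{\rm out}$ have rules $(\mathcal S^{\rm out},\mathcal D^{\rm in})$, and let $G^{\rm in}$ have rules $(\mathcal S^{\rm in},\mathcal D^{\rm out})$. By (2), a sure strategy for a game in the list
$$G^{-\varepsilon},\quad G^{\rm in},\quad G,\quad G^{\rm out},\quad G^{+\varepsilon}\tag{4}$$
is sure for all later games in the list.

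**Theorem 5.2 (Approximate synthesis).** *Let $G$ have size $n$ and branching $k$, and let $\varepsilon$ be a tolerance. Each of the following tasks can be solved in time $2^{O(n(n+2^k)/\varepsilon)}$:*

1. *output a winning controller for $G^{+\varepsilon}$, or correctly report that Eve wins $G$;*
2. *output a winning controller for $G$, or correctly report that Eve wins $G^{-\varepsilon}$.*

*Proof.* Apply Lemma 5.1 to $G^{\rm out}$ for the first task and to $G^{\rm in}$ for the second, and use (4). ∎

### 5.2. Computing exact controllers

**Definition 5.3 (Condition number).** The *condition number* $\kappa(G)$ is the least integer $K\ge1$ such that $G^{-1/K}$ and $G^{+1/K}$ have the same winner.

We always have $\kappa(G)\le d$.

**Theorem 5.4 (Exact synthesis).** *For a game $G$ of size $n$ and branching $k$, one can compute the winner, and a winning controller if Charlie wins, in time $2^{O(n(n+2^k)\kappa(G))}$. The value $\kappa(G)$ need not be known.*

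*Proof.* For $\varepsilon=1,1/2,1/3,\dots$, solve $G^{\rm in}$ and $G^{\rm out}$, and stop when they have the same winner. By (4), this happens no later than $\varepsilon=1/\kappa(G)$, and the common winner also wins $G$. If it is Charlie, the sure controller for $G^{\rm in}$ wins $G$. ∎

The worst case is doubly exponential, as it must be. However, a large condition number requires a special choice of bounds.

For $\phi\ge1$, a *$\phi$-perturbed game* is a random game in which everything is fixed except the finite bounds of the atoms. These are independent. The $i$-th bound takes values in some range $\{0,\dots,N_i\}$, each with probability at most $\phi/N_i$. There is no condition if $N_i=0$.

For instance, take any game and any $0<\eta\le1$. Replace each lower bound $l$ by a uniform integer in $[(1-\eta)l,l]$, and each finite upper bound $u$ by a uniform integer in $[u,(1+\eta)u]$. The result is $(2/\eta)$-perturbed, and its qualitative atoms are unchanged.

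**Theorem 5.5 (Smoothed synthesis).** *Let $G$ be a $\phi$-perturbed game of size at most $n$ and branching $k$. For every integer $K\ge1$,*
$$\Pr[\kappa(G)>K]\le 2n\phi/K.$$
*Hence, for $0<\delta<1$, the exact algorithm of Theorem 5.4 runs in time $2^{O(\phi n^2(n+2^k)/\delta)}$ with probability at least $1-\delta$.*

*Proof.* Let $b_1,\dots,b_r$ be the finite bounds, where $r\le n$. Let $G_i$ take its first $i$ bounds from $G^{+1/K}$ and the others from $G^{-1/K}$. If $\kappa(G)>K$, then $G_0$ and $G_r$ have different winners, and so do $G_{i-1}$ and $G_i$ for some $i$.

Fix $i$ and condition on all $b_j$ with $j\ne i$. The games $G_{i-1}$ and $G_i$ then agree, and are fixed, except for the $i$-th bound. That bound is $b_i-\lfloor b_i/K\rfloor$ in one game and $b_i+\lfloor b_i/K\rfloor$ in the other.

By monotonicity, the winner changes at most once as this bound runs through $\mathbb N$. If it changes, say between $\theta-1$ and $\theta$, then $\theta$ does not depend on $b_i$. With $s=\lfloor N_i/K\rfloor$, different winners require $b_i-s<\theta\le b_i+s$. At most $2s$ values of $b_i$ satisfy this, and by independence their total probability is at most $2\phi/K$. A union bound over $i$ gives the inequality. For the time bound, take $K=\lceil2n\phi/\delta\rceil$. ∎

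The algorithm is correct for every outcome of the perturbation; only its running time is random. Note that the two bounds of an atom are perturbed independently, so an atom $\le_{N,N}$ with large $N$ does not usually stay punctual.

## 6. Lower bounds

The size of the controllers of Theorem 5.2 must be exponential in $1/\varepsilon$ and doubly exponential in $k$. One family of games shows both.

**Theorem 6.1 (Size of approximate controllers).** *For every even $k\ge4$ and every tolerance $\varepsilon\le1/3$, there is a game $G$ with branching $k$, no domain rules, and size polynomial in $k$ and $\log(1/\varepsilon)$, such that Charlie wins $G$ and every winning controller for $G^{+\varepsilon}$ has at least $2^{2^{k/2-1}(1/\varepsilon-2)}$ states.*

Next, bounding the branching does not help without a tolerance, even for $k=0$. Pure-past rules are not formally defined in [1], so we prove hardness under a strict reading. In the triggered rules of our reduction, the quantified token ends no later than the trigger starts. The reduction for items 1 and 2 has one further rule, a goal $\top\to\exists a[x=v]$.

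**Theorem 6.2 (Pure-past games).** *Consider pure-past games in which every rule has one statement and at most one atom. Deciding the winner is:*

1. *2EXPTIME-hard, even without domain rules;*
2. *EXPTIME-hard, even without domain rules and with all finite bounds in $\{0,1\}$;*
3. *2EXPTIME-hard, even if all finite bounds in the system rules are $0$.*

Item 3 explains why Definition 3.7 tightens the domain rules: a tolerance on the system rules alone would not lower the complexity.

The *$\varepsilon$-approximate problem* asks to distinguish the games $G$ that Charlie wins from those for which Eve wins $G^{+\varepsilon}$.

**Corollary 6.3.** *Deciding the winner of pure-past games is 2EXPTIME-complete. For each fixed tolerance $\varepsilon\le1/2$, the $\varepsilon$-approximate problem is EXPTIME-complete, both for pure-past games and for games of branching $O(\log n)$.*

*Proof.* The upper bounds follow from Theorems 5.4 and 5.2. The lower bounds follow from Theorem 6.2, since a tolerance $\varepsilon\le1/2$ does not alter the bounds $0$ and $1$. ∎

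## 7. Conclusions and Future Work

For games of logarithmic branching, the second exponential in the cost of synthesis is needed only when the winner is very sensitive to the time bounds. A fixed relative tolerance removes it. With high probability, so does an independent perturbation of the bounds by a fixed percentage.

Three questions remain open. The exponents in Theorems 5.2 and 6.1 are both linear in $1/\varepsilon$, but they contain $2^k$ and $2^{k/2}$, respectively, and the right dependence on $k$ is not determined. Our construction needs a smallest time unit, and we do not know whether it extends to dense time. Finally, it would be useful to measure the condition numbers of real planning domains, since they govern the cost of the exact algorithm.

## Appendix A.

### Proof of Lemma 4.3 (Matches and paths)

(⟹) Let $\mu(T)\in[0,H]$ be the time of term $T$ in a match, and let $Z=\{(T,q)\mid q\ge\mu(T)\}$. This set contains every source and no target. It suffices to show that no edge leaves $Z$.

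- Type 1 is immediate, and type 2 holds because tokens have positive duration.
- For type 3, if $\mu(T)\le q$ and $g$ divides $q$, then $\mu(T')\le\lceil\mu(T)\rceil_g+c'\le q+c'$.
- For type 4, the absence of the action gives $\mu(T)\ne q$.
- For type 5, a token of the variable of $a$ ends at $q$. So every token of that variable that started before $q$ has ended by $q$.
- No edge of type 6 starts in $Z$.

(⟸) Let $Z$ be the set of vertices reachable from the sources, and suppose that it contains no target. For each term $T$, let $\mu(T)$ be the least $q$ with $(T,q)\in Z$. Then $0\le\mu(T)\le H$. By type 1, $(T,q)\in Z$ exactly when $q\ge\mu(T)$.

By type 4 and minimality, the action of $T$ is in $A_{\mu(T)}$. By type 2, $\mu(\mathrm{start}(a))<\mu(\mathrm{end}(a))$ for each name $a[x=v]$. The token of $x$ that starts at $\mu(\mathrm{start}(a))$ thus has value $v$, and it ends at some time $q\le\mu(\mathrm{end}(a))$. The edge of type 5 at $q$ gives $\mu(\mathrm{end}(a))\le q$. Hence $\mu$ selects the two endpoints of one complete token.

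The edge of type 3 at $q=\lceil\mu(T)\rceil_g$ gives $\mu(T')\le\lceil\mu(T)\rceil_g+c'$, so all rounded constraints hold. For a triggered rule, $s_t\in Z$ and $s_{t-1}\notin Z$ give $\mu(\mathrm{start}(a_0))=t$. ∎

### Proof of Lemma 4.6 (Locality)

(a) Apply Lemma 4.3 with $H=p$. Every entry port is a source or a successor of a source. So if the statement is not alive, or has an entry port in $B_\bot\cup B_t$, some source reaches a target.

Conversely, take a path from a source to a target. If it stays below layer $p$, it starts at $s_t$, and the statement is not alive. Otherwise, consider its last vertex in a layer $q\ge p$. If $q=p$, this vertex is an entry port. If $q>p$, it is not a target, and the next edge descends below layer $p$. That edge has type 3, so its head is an entry port. In both cases the remaining path lies in $\Gamma_p$, and the entry port is in $B_\bot\cup B_t$. The triggerless case is the same, without $s_t$ and $B_t$.

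(b) Let $J$ be the graph whose vertices are the ports at time $p$ and the vertices of layer $p+1$. Its edges are the pairs in $\rho$ and the edges of $\Gamma_{p+1}$ that are not in $\Gamma_p$. The latter have both endpoints in $J$, and they are determined by $p\bmod g^*$ and $A_{p+1}$. Every port at time $p+1$ is in layer $p+1$ or was a port at time $p$, so it is a vertex of $J$.

Add three vertices to $J$. The first has edges from $B_\bot$ and represents the negative layers. The second has edges to $F_t$ and represents $s_t$. The third has edges from $B_t$ and represents $s_{t-1}$. This is done separately for each statement.

Any path in $\Gamma_{p+1}$ splits into edges outside $\Gamma_p$ and maximal subpaths inside $\Gamma_p$. Each end of such a subpath is a port at time $p$ or an end of the whole path. Suppose the path starts at a vertex of $J$ or at $s_t$, and ends at a vertex of $J$ or at a target. Replacing each subpath by one edge then gives a path in the extended $J$. The only exception is a path from $s_t$ to a target that lies wholly in $\Gamma_p$, and no such path exists for an alive statement. Conversely, every path in the extended $J$ expands to a path in $\Gamma_{p+1}$.

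Reachability in this graph therefore gives the new $\rho$, $B_\bot$, $F_t$, and $B_t$, and tells whether an alive statement stays alive. For a trigger starting at $p+1$, both $s_{p+1}$ and $s_p$ are already vertices of $J$, so its record is obtained in the same way. The graph has $O(n/\varepsilon)$ vertices. ∎

### Proof of Theorem 6.1 (Size of approximate controllers)

Let $b=k/2$, $e=2^{b-1}$, $\Delta=e(e-1)$, and $M=1/\varepsilon-1$. Divide time into *periods* of length $\Delta$, numbered from $0$. In each period Charlie will have to name a vector in $\{0,1\}^b$ that is missing from two lists written earlier by Eve.

**The game.** All tokens of a variable have the same fixed duration. Charlie owns:

- one-valued variables $\pi$ and $\lambda$, with durations $\Delta$ and $2M\Delta$;
- Boolean variables $y_1,\dots,y_b$, with duration $\Delta$;
- variables $x_1$ and $x_2$ with values $\mathsf{on}$ and $\mathsf{off}$, and with durations $e-1$ and $e$, respectively.

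For $i=1,2$, Eve owns Boolean variables $z_{i,1},\dots,z_{i,b}$, with the same duration as $x_i$. The only restriction on successors is that $\mathsf{on}$ cannot follow $\mathsf{off}$. Thus, in period $j$, Charlie holds one vector $Y_j$, while Eve writes a first list of $e$ vectors and a second list of $e-1$ vectors.

Put $M_1=M$ and $M_2=1$. For $i=1,2$, the system rules are
$$\top\to\exists a[x_i=\mathsf{on}]\ a'[\lambda=\bullet].\ \mathrm{end}(a')\le\mathrm{end}(a)$$
and
$$a_0[x_i=\mathsf{on}]\to\bigvee_{1\le r\le b,\ \beta\in\{0,1\}}\exists a_1[\pi=\bullet]\ a_2[z_{i,r}=\beta]\ a_3[y_r=1-\beta].\ \mathcal C_i,$$
where $\mathcal C_i$ is
$$\mathrm{start}(a_1)\le\mathrm{start}(a_0)\ \wedge\ \mathrm{end}(a_0)\le\mathrm{end}(a_1)\ \wedge\ \mathrm{start}(a_0)=\mathrm{start}(a_2)\ \wedge\ \mathrm{start}(a_1)\le_{M_i\Delta,M_i\Delta}\mathrm{start}(a_3).$$

The first rule forces $x_i$ to be on throughout periods $0,\dots,2M-1$. The second says that each vector written in list $i$ of period $j$, while $x_i$ is on, differs from $Y_{j+M_i}$. The branching is $2b=k$, and the size is as claimed.

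The terms $\mathrm{start}(a_1)$ and $\mathrm{start}(a_3)$ are always multiples of $\Delta$, and $\varepsilon M_i\Delta<\Delta$. All other finite bounds are $0$. So the rules of $G$ and of $G^{+\varepsilon}$ are satisfied by the same plans.

**Charlie wins.** He keeps $x_1$ and $x_2$ on for exactly $2M$ periods. When period $j$ begins, he knows the first list of period $j-M$ and the second list of period $j-1$, where these exist. They contain at most $2e-1<2^b$ vectors, so he can choose $Y_j$ outside both. At time $3M\Delta$, all rules are satisfied.

**Counting states.** Fix a winning controller. For any sequence $X_0,\dots,X_{M-2}$ of $e$-element subsets of $\{0,1\}^b$, let Eve write $X_j$ as her first list in period $j$. Suppose that two different sequences $X$ and $X'$ leave the controller in the same state just before period $M-1$. Choose $j$ and a vector $v\in X'_j\setminus X_j$.

Continue both plays with the same moves of Eve. In period $j+M-1$, let her second list consist of the $e-1$ vectors outside $X_j\cup\{v\}$. The controller outputs the same $Y_{j+M}$ in both plays. There are no domain rules, so both plays must reach the system rules. The first play requires $Y_{j+M}=v$, and the second requires $Y_{j+M}\ne v$, a contradiction.

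The controller therefore has at least $\binom{2e}{e}^{M-1}\ge2^{e(1/\varepsilon-2)}$ states. ∎

### Proof of Theorem 6.2 (Pure-past games)

Alternating polynomial space equals EXPTIME, and alternating exponential space equals 2EXPTIME [6]. Fix a one-tape alternating machine and an input. We may assume that each step is either deterministic or a binary choice, existential or universal, that changes only the state. Halting configurations repeat forever. The input is accepted if the existential player can force a visit to the accepting state. Choose $\ell\ge4$ such that the input and the head stay within cells $0,\dots,\ell-2$.

**Computations as sequences.** Let $C$ be the set of cell contents, that is, tape symbols possibly paired with a state. Let $f:C^3\times\{0,1\}\to C$ give the next content of a cell from its own content and those of its two neighbors. The bit resolves a choice when the middle cell carries a choice state, and is ignored otherwise. A cell without the head changes only if the head moves into it.

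Let $c_0\cdots c_{j_0-1}$ be the nonempty input, with the initial state on its first cell, and let $c_j$ be the blank $\square$ for $j<0$. Given bits $\beta_j$, put
$$c_j=f(c_{j-\ell-1},c_{j-\ell},c_{j-\ell+1},\beta_j)\qquad(j\ge j_0).\tag{5}$$
By induction, the blocks $c_{i\ell}\cdots c_{i\ell+\ell-1}$ are the successive configurations of a computation. Indeed, the head never moves left from cell $0$ or right from cell $\ell-2$, so the last cell of each block stays blank and separates the blocks. A choice with the head at index $j-\ell$ is resolved by $\beta_j$.

**The game.** Choose $N\ge1$ and $r\ge3$ with $\ell=N+r-2$. All tokens have duration $1$, and $x(t)$ denotes the value of the token of $x$ that starts at time $t$. For $i\ge1$, write $(x=v)\Rightarrow_i(y=v')$ for the pure-past rule
$$a[x=v]\to\exists b[y=v'].\ \mathrm{end}(b)\le_{i-1,i-1}\mathrm{start}(a).$$
It says that $x(t)=v$ implies $t\ge i$ and $y(t-i)=v'$.

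Eve owns a Boolean variable $z$. Charlie owns variables $y_0,\dots,y_r$ with values in $C\cup\{\mathsf{nil}\}$. All these variables have unrestricted successors. Charlie also owns a variable $x$, whose transition function allows the following order of values:

1. $\mathsf{boot}$, which has no predecessor;
2. one or more $\mathsf{pad}$;
3. $\mathsf{in}_0,\dots,\mathsf{in}_{j_0-1}$;
4. one or more tuples from $C^3\times\{0,1\}$;
5. $\mathsf{acc}$, only after a tuple whose second component carries the accepting state;
6. $\mathsf{stop}$, forever.

There are no domain rules. The system rules are:

- $\top\to\exists a[x=\mathsf{acc}]$, and $a[x=\mathsf{acc}]\to\exists b[x=\mathsf{boot}].\ \mathrm{end}(b)\le\mathrm{start}(a)$;
- $(y_1=c)\Rightarrow_N(y_0=c)$ and $(y_i=c)\Rightarrow_1(y_{i-1}=c)$, for $c\in C$ and $2\le i\le r$;
- $(x=\mathsf{pad})\Rightarrow_1(y_0=\square)$ and $(x=\mathsf{in}_j)\Rightarrow_1(y_0=c_j)$;
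- for each tuple $\tau=(c,c',c'',\beta)$, the four rules $(x=\tau)\Rightarrow_1\psi$, where $\psi$ is $y_0=f(\tau)$, $y_r=c$, $y_{r-1}=c'$, or $y_{r-2}=c''$;
- $(x=\tau)\Rightarrow_2(z=\beta)$, for each such tuple in which $c'$ carries a universal choice state.

**Correctness.** Consider a plan that satisfies the rules. It contains $\mathsf{acc}$ and begins with $\mathsf{boot}$. Define $t_0$ by $x(t_0+1)=\mathsf{in}_0$. Then $y_0$ is blank before $t_0$. Whenever $y_r$, $y_{r-1}$, or $y_{r-2}$ holds a value in $C$, it is the value that $y_0$ held $\ell+1$, $\ell$, or $\ell-1$ units earlier, respectively.

By induction on $j$, the tuple $x(t_0+j+1)$ is the argument of $f$ in (5), and $y_0(t_0+j)=c_j$. So the plan describes a computation that reaches the accepting state, with $\beta_j=z(t_0+j-1)$ at each universal choice.

Suppose the input is accepted. Charlie takes $t_0=\ell+1$ and writes the sequence (5). He copies $y_0$ to the other $y_i$ with the prescribed delays, using $\mathsf{nil}$ until there is something to copy. At universal choices he reads $\beta_j$ from $z$, one time unit before he needs it. At existential choices he follows an accepting strategy. Once he has played a tuple that permits $\mathsf{acc}$, he plays $\mathsf{acc}$ and $\mathsf{stop}$, and sets all $y_i$ to $\mathsf{nil}$. All triggers are then complete and all rules are satisfied.

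Suppose the input is rejected. Consider a universal choice resolved by $\beta_j$, so that $j\ge\ell$. Its configuration has the head at index $j-\ell$, and thus depends only on bits of index at most $j-\ell+1\le j-3$. These bits, and $t_0$, can be read from $x$ before time $t_0+j-1$. So Eve can choose $z(t_0+j-1)$ according to a strategy of the universal player that avoids acceptance. At all other times she plays arbitrarily. No partial plan then satisfies the rules.

**The three items.** For an exponential-space machine, take $r=3$ and write $N$ in binary. This gives item 1. For a polynomial-space machine, take $N=1$ and $r=\ell+1$. All finite bounds are then $0$ or $1$, which gives item 2.

For item 3, start from the game of item 1 and exchange the owners of all variables. Turn its rules into domain rules, and take the unsatisfiable system rule $\top\to\exists a[z=0].\ \mathrm{end}(a)\le\mathrm{start}(a)$. Charlie now wins exactly when Eve has no admissible strategy. Both strategies above use only the opponent's values from strictly earlier times, so the order of moves within a letter is irrelevant. Hence Charlie wins exactly when the input is rejected. Since 2EXPTIME is closed under complement, item 3 follows. ∎
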